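\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\col}{\operatorname{col}}

\title{A Short Proof of Asymptotic Unbiasedness for\\ Spectrally Deconfounded Gradient Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under hidden confounding, ordinary boosting fits the confounding term together with the signal. Nava, B\"uhlmann and Sigrist proved that, for least-squares base learners, a spectral loss combined with early stopping removes the resulting bias asymptotically. Their proof derives an exact formula for the bias and estimates four spectral sums. We prove the same theorem, under the same assumptions, from two one-step inequalities for the residual, without solving the boosting recursion. The argument shows that the stopped algorithm approximates principal component adjustment. It also shows that the spectral separation assumption is necessary, and it carries over to weights and stopping times that depend on the response.

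\vspace{0.5em}
\noindent\textbf{Keywords:} boosting, confounding, early stopping, principal component adjustment
\end{abstract}

\section{Introduction}

A hidden variable that acts on many covariates tends to appear in the leading principal components of the design. One can protect a regression against it by removing these components \citep{price2006}, or by shrinking them, as in spectral deconfounding \citep{cevid2020}. \citet{nava2026} bring the second approach to gradient boosting through a loss that gives little weight to the leading components. Their main result (Theorem~3.1 there) states that, with ordinary least squares (OLS) as base learner, the fit is asymptotically unbiased throughout a window of stopping times.

Their proof, the only earlier one known to us, has two stages. The first solves the boosting recursion, in the manner of \citet{buhlmann2003}, and expresses the bias through the singular-vector coordinates of the signal and of the confounding term. The second divides each of these two expansions into a leading and a remaining band and bounds the four resulting sums.

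We observe that the signal and the confounding term need not be followed through the algorithm at all. It is enough to follow the residual. In a single step, its leading part barely moves and its remaining part contracts. At the stopping time the residual is therefore close to the leading part of the initial residual, which by assumption is close to the confounding term.

This gives three results. First, we obtain a one-paragraph proof of the full theorem, with no preliminary lemma and no formula for the iterates. Second, the same inequality bounds the bias from below, so that spectral separation is necessary as well as sufficient. Third, since the argument looks at one step at a time, it allows the weights to be re-estimated along the path.

The ingredients are familiar. The residual recursion is that of \citet{landweber1951} and \citet{buhlmann2003}. Splitting gradient descent into a fast and a slow subspace is standard in the study of early stopping; see \citet{oymak2019}. \citet{dombry2020} interpret linear boosting as a smoothed projection, and \citet{wang2026} use early stopping as a soft selection of principal components. The two bands and the two error terms in our bound already occur in \citet{nava2026}. Our contribution is the shorter route from these ingredients to the theorem.

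\paragraph{Organization of the paper.}
Section~\ref{sec:background} recalls the model and the algorithm. Section~\ref{sec:main} states and discusses the theorem, Section~\ref{sec:extension} treats data-dependent tuning, and Section~\ref{sec:conclusion} concludes. The entire proof of the theorem is in Appendix~\ref{app:main}. The rest of the appendices is needed only for the supplementary statements.

\paragraph{Notation.}
The Euclidean norm is $\|\cdot\|_2$, the $n\times n$ identity is $I$, and $\col(X)$ is the column space of $X$. Limits are taken as $p\to\infty$ with $n=n_p\to\infty$. For vectors, $v=o(\sqrt n)$ means $\|v\|_2/\sqrt n\to0$.

\section{Background on boosting with a spectral loss}
\label{sec:background}

We adopt the setting of \citet[Section~3]{nava2026}. The design $X\in\mathbb R^{n\times p}$ is held fixed. It has rank $k$, nonzero singular values $d_1\ge\dots\ge d_k$, and corresponding orthonormal left singular vectors $u_1,\dots,u_k$. The response is
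\[
Y=f_0+g_0+\varepsilon,
\]
with signal $f_0=X\beta_0$, confounding term $g_0=Xb_0$ and noise $\varepsilon$. Given weights $w_1,\dots,w_k\in[0,1]$, which may depend on $X$, put
\[
W=\sum_{i=1}^k w_iu_iu_i^\top,
\qquad
P_X=\sum_{i=1}^k u_iu_i^\top .
\]
For instance, the LAVA transform \citep{chernozhukov2017} corresponds to $w_i=n\lambda_2/(n\lambda_2+d_i^2)$ with $\lambda_2>0$.

Each boosting step fits the negative gradient of the spectral loss $\frac12(Y-f)^\top W(Y-f)$ by OLS on $X$. For a fixed learning rate $\nu\in(0,1)$, the iterates are
\begin{equation}
\label{eq:boost}
\hat f^{\mathrm{sp}}_0=0,
\qquad
\hat f^{\mathrm{sp}}_{m+1}=\hat f^{\mathrm{sp}}_m+\nu P_XW\bigl(Y-\hat f^{\mathrm{sp}}_m\bigr).
\end{equation}
Replacing $W$ by $I$ gives the iterates $\hat f^{\mathrm{or}}_m$ of ordinary $L_2$-boosting. Because of the factor $P_X$, this is the same as setting every $w_i$ to one.

\section{Asymptotic Unbiasedness with Linear Base Learners}
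\label{sec:main}

Fix $q\in\mathbb N$ such that $q<k$ for large $p$, and write
\[
P=\sum_{i=1}^q u_iu_i^\top,
\qquad
w_H=\max_{i\le q}w_i,
\qquad
w_M=\min_{q<i\le k}w_i .
\]
The following assumptions are those of \citet{nava2026}, who denote $P$ by $\hat P_H$.

\begin{assumption}[Centered noise and bounded energy]
\label{ass:energy}
$\E[\varepsilon\mid X]=0$, and both $\|f_0\|_2$ and $\|g_0\|_2$ are $O(\sqrt n)$.
\end{assumption}

\begin{assumption}[Spectral separation]
\label{ass:separation}
$(I-P)g_0=o(\sqrt n)$ and $Pf_0=o(\sqrt n)$.
\end{assumption}

\begin{assumption}[Weight separation]
\label{ass:weights}
The weights lie in $[0,1]$, with (a) $w_H\to0$ and (b) $\liminf w_M>0$.
\end{assumption}

\begin{theorem}[Asymptotic unbiasedness; \citealp{nava2026}]
\label{thm:main}
Under Assumptions~\ref{ass:energy}--\ref{ass:weights}, every sequence of iteration numbers with
\[
(i)\quad m_p\to\infty,
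\qquad
(ii)\quad m_p\nu w_M\to\infty,
\qquad
(iii)\quad m_p\nu w_H\to0
\]
satisfies
\[
\frac1{\sqrt n}\bigl\|\E[\hat f^{\mathrm{sp}}_{m_p}\mid X]-f_0\bigr\|_2\to0 .
\]
\end{theorem}

Any sequence that diverges slowly enough meets (i)--(iii); see Remark~\ref{rem:window}. The proof of the theorem also identifies the leading term of the bias.

\begin{corollary}[Finite-sample bias and necessity of separation]
\label{cor:twosided}
Let $s=\bigl(\|Pf_0\|_2^2+\|(I-P)g_0\|_2^2\bigr)^{1/2}$. If $\E[\varepsilon\mid X]=0$, then for every $m\ge0$,
\[
\Bigl|\,\bigl\|\E[\hat f^{\mathrm{sp}}_m\mid X]-f_0\bigr\|_2-s\,\Bigr|
\le\bigl(m\nu w_H+e^{-m\nu w_M}\bigr)\|f_0+g_0\|_2 .
\]
Hence, given Assumption~\ref{ass:energy}, (ii) and (iii), the conclusion of Theorem~\ref{thm:main} holds if and only if Assumption~\ref{ass:separation} does.
\end{corollary}

The case of an empty leading band recovers the companion result on ordinary boosting.

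\begin{corollary}[Bias of ordinary $L_2$-boosting; \citealp{nava2026}]
\label{cor:ordinary}
Under Assumption~\ref{ass:energy}, $\E[\hat f^{\mathrm{or}}_{m_p}\mid X]-f_0=g_0+o(\sqrt n)$ whenever $m_p\to\infty$. In particular, this bias is not $o(\sqrt n)$ if $\liminf\|g_0\|_2/\sqrt n>0$.
\end{corollary}

\paragraph{Discussion.}
Let $r_m$ be the conditional mean of the residual after $m$ steps. The proof in Appendix~\ref{app:main} establishes the chain
\[
r_{m_p}=Pr_0+o(\sqrt n)=g_0+o(\sqrt n).
\]
The first equality concerns only the algorithm. It says that the mean of the stopped fit is asymptotically that of $(P_X-P)Y$, the OLS fit with the top $q$ principal components removed. It does not depend on how $r_0=f_0+g_0$ divides into signal and confounding. The second equality concerns only the model, and it is immediate from Assumption~\ref{ass:separation}. Keeping these two matters apart is what removes the exact bias formula and its four-part estimate.

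Two estimates on the dynamics remain, one for each end of the stopping window, and each controls a real source of bias. If $g_0=0$ and $f_0=\sqrt n\,u_i$ with $i>q$ and $w_i=w_M$, the normalized bias is $(1-\nu w_M)^m$. If $f_0=0$ and $g_0=\sqrt n\,u_i$ with $i\le q$ and $w_i=w_H$, it is $1-(1-\nu w_H)^m$. Condition (i) and the limits in Assumption~\ref{ass:weights} serve only to make (ii) and (iii) attainable. The proof is unchanged if $q$ grows with $p$.

\section{Extension: Data-Dependent Weights and Stopping}
\label{sec:extension}

In their practical algorithm, \citet{nava2026} re-estimate the weights after each step and stop by cross-validation. Even with OLS base learners, such a fit is not linear in $Y$, so the exact bias formula does not apply. The one-step inequalities still hold.

Suppose that step $j$ of \eqref{eq:boost} uses $W_j=\sum_{i\le k}w_{ij}u_iu_i^\top$ with $w_{ij}\in[0,1]$, and that the algorithm stops after $\hat m\ge1$ steps. Both $w_{ij}$ and $\hat m$ may be arbitrary measurable functions of $(X,Y)$. Put
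\[
\hat w_H=\max_{i\le q,\ j<\hat m}w_{ij},
\qquad
\hat w_M=\min_{q<i\le k,\ j<\hat m}w_{ij},
\qquad
\hat\eta=\hat m\nu\hat w_H+e^{-\hat m\nu\hat w_M}.
\]

\begin{proposition}[Unbiasedness under adaptive tuning]
\label{prop:adaptive}
For every value of $Y$,
\begin{equation}
\label{eq:pathwise}
\bigl\|\hat f^{\mathrm{sp}}_{\hat m}-(P_X-P)Y\bigr\|_2\le\min(\hat\eta,2)\,\|Y\|_2 .
\end{equation}
If Assumptions~\ref{ass:energy} and~\ref{ass:separation} hold, $\E[\|\varepsilon\|_2^2\mid X]=O(n)$, and $\hat\eta\to0$ in probability given $X$, then $\E[\hat f^{\mathrm{sp}}_{\hat m}\mid X]-f_0=o(\sqrt n)$.
\end{proposition}

The proof is in Appendix~\ref{app:extension}.

\section{Conclusion}
\label{sec:conclusion}

Inside its stopping window, spectral boosting with OLS base learners approximates principal component adjustment, and spectral separation is exactly the condition under which that adjustment is asymptotically unbiased. Like the original theorem, our results concern the in-sample bias and do not cover tree base learners. We have not shown that empirical Bayes and cross-validation achieve $\hat\eta\to0$, which is a natural next question.

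\appendix

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Let $r_m=f_0+g_0-\E[\hat f^{\mathrm{sp}}_m\mid X]\in\col(X)$, so that $r_0=f_0+g_0$ and the bias is $g_0-r_m$. As $P_XW=W$, taking expectations in \eqref{eq:boost} gives $r_{m+1}=(I-\nu W)r_m$. A step thus multiplies the component along $u_i$ by $1-\nu w_i\in[0,1]$. Hence $\|r_m\|_2\le\|r_0\|_2$ and, by the definitions of $w_H$ and $w_M$,
\[
\|P(r_{m+1}-r_m)\|_2\le\nu w_H\|r_0\|_2,
\qquad
\|(I-P)r_{m+1}\|_2\le(1-\nu w_M)\|(I-P)r_m\|_2 .
\]
Summing the first inequality and iterating the second, we get
\begin{equation}
\label{eq:key}
\|r_m-Pr_0\|_2
\le\|P(r_m-r_0)\|_2+\|(I-P)r_m\|_2
\le\bigl(m\nu w_H+e^{-m\nu w_M}\bigr)\|r_0\|_2 .
\end{equation}
So $r_{m_p}=Pr_0+o(\sqrt n)$ by (ii), (iii) and Assumption~\ref{ass:energy}. The bias is therefore
\[
g_0-r_{m_p}=(I-P)g_0-Pf_0+o(\sqrt n),
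\]
which is $o(\sqrt n)$ by Assumption~\ref{ass:separation}.
\end{proof}

\begin{remark}[The stopping window is not empty]
\label{rem:window}
Condition (ii) follows from (i) and Assumption~\ref{ass:weights}(b). By Assumption~\ref{ass:weights}(a), the integers $M_p=\lceil(w_H+1/p)^{-1/2}\rceil$ diverge and satisfy $M_pw_H\le\sqrt{w_H}+w_H\to0$. Thus (i)--(iii) hold for every diverging sequence $m_p\le M_p$.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:twosided}}

\begin{proof}
Inequality \eqref{eq:key} used only $\E[\varepsilon\mid X]=0$ and $w_i\in[0,1]$. It bounds the distance between the bias $g_0-r_m$ and the vector $g_0-Pr_0=(I-P)g_0-Pf_0$. The two terms of this vector are orthogonal, so its norm is $s$, and the reverse triangle inequality gives the stated bound. Under Assumption~\ref{ass:energy}, (ii) and (iii), the norm of the bias is then $s+o(\sqrt n)$. Assumption~\ref{ass:separation} is equivalent to $s=o(\sqrt n)$.
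\end{proof}

\subsection{Proof of Corollary~\ref{cor:ordinary}}

\begin{proof}
When every $w_i$ equals one, $r_{m+1}=(1-\nu)r_m$. Hence $r_{m_p}=o(\sqrt n)$ by Assumption~\ref{ass:energy}, and the bias $g_0-r_{m_p}$ equals $g_0+o(\sqrt n)$.
\end{proof}

\section{Proof for Section~\ref{sec:extension}}
\label{app:extension}

\begin{proof}[Proof of Proposition~\ref{prop:adaptive}]
Fix $Y$ and now let $r_j=P_XY-\hat f^{\mathrm{sp}}_j\in\col(X)$. Since $P_XW_j=W_j=W_jP_X$, we have $r_{j+1}=(I-\nu W_j)r_j$. For each $j<\hat m$, the one-step inequalities of Appendix~\ref{app:main} therefore hold with $\hat w_H$ and $\hat w_M$. As in \eqref{eq:key}, they give $\|r_{\hat m}-Pr_0\|_2\le\hat\eta\|r_0\|_2$. The left side is also at most $2\|r_0\|_2$. Because $r_{\hat m}-Pr_0=(P_X-P)Y-\hat f^{\mathrm{sp}}_{\hat m}$ and $\|r_0\|_2\le\|Y\|_2$, this proves \eqref{eq:pathwise}.

Under the further hypotheses, $\E[\|Y\|_2^2\mid X]=O(n)$, and $\E[\min(\hat\eta,2)^2\mid X]\to0$ by bounded convergence. By Cauchy--Schwarz, the right side of \eqref{eq:pathwise} has conditional mean $o(\sqrt n)$. Consequently,
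\[
\E[\hat f^{\mathrm{sp}}_{\hat m}\mid X]-f_0
=(P_X-P)(f_0+g_0)-f_0+o(\sqrt n)
=(I-P)g_0-Pf_0+o(\sqrt n),
\]
and Assumption~\ref{ass:separation} completes the proof.
\end{proof}

\end{document}
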